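# Ratio feedback stabilization and observer design for a sterile insect technique model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a six-compartment model of the sterile insect technique (SIT) in which only the ratio of sterile to wild males is measured. We assume that the environmental capacity is finite, that sterile males neither live longer nor mate faster than wild ones, and that the death rate of fertilized females does not exceed the smallest exit rate from the young female stage. We determine all the bounded memoryless laws of the ratio that make extinction globally asymptotically stable. They are the laws that lie above an explicit arc of parabola and tend to zero at infinity. We also determine those that give global exponential stability. An on–off law using one bit of information achieves this with any production capacity above the height of the parabola, and no control bounded by that height eliminates an established population. Under further explicit inequalities between the rates, we build an observer whose relative errors tend to zero, and we show that periodic sampling of the bit still eliminates the wild population with the same capacity.

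**Keywords:** sterile insect technique; overflooding ratio; output feedback; bounded control; observer design; sampled data

## 1 Introduction

The success of a SIT campaign depends on the ratio $r=M_s/M$ of sterile to wild males, as has been understood since Knipling [16]. This ratio is also what a trap provides most directly. A catch is proportional to the density, with an efficiency that is poorly known and changes over time. If marked and wild males are equally easy to catch, this efficiency cancels in the ratio.

Several feedback laws have been designed to push $r$ above its critical value. Backstepping is used in [1, 3, 13], linear laws in [2], and monotone system theory in [10, 11], where [11] also constructs interval observers. Impulsive laws, including mixtures of open-loop and closed-loop releases, are studied in [7, 12]. A sampled and saturated model-free controller is tested numerically in [15]. To our knowledge, the existing laws use absolute densities, either measured or reconstructed from a model, and the stability theorems give sufficient conditions for particular families of laws.

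Our starting point is the work of Agbo Bidi [1]. It points out that the proportion $M/(M+M_s)$ is the easiest quantity to measure, although its observer and its feedback need $M$ and $M_s$ separately. This suggests a question that we have not found in the literature: *is the ratio alone enough, and if so, which laws $u=g(r)$ work?* Such a law does not see the size of the population. It also creates a negative feedback loop through the life cycle, so one could expect it to produce sustained oscillations.

We answer in three parts, under the assumptions (2.7) below.

In Section 3 we prove that a bounded law of the ratio is globally stabilizing as soon as it creates no nonzero equilibrium. This is checked by comparing its graph with a parabola. We also characterize global exponential stability. The height $u^*$ of the parabola is the critical constant release rate, known for related models (see [4] and [3, Proposition 2.1]). It follows that one bit of information suffices with every production capacity for which elimination from the persistence equilibrium is possible at all.

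In Section 4 we estimate the state from the ratio and the releases. When the state tends to zero, even the zero estimate has a vanishing error. We therefore prove convergence of the *relative* errors, when $\delta_F\le\min(\delta_U,\delta_s)$. The observer does not use the environmental capacity $K$, which is taken infinite for the observer of [1].

In Section 5 the bit is read only once per period. If $\eta_2+\delta_Y>\nu_E+\delta_E$, an explicit increase of the switching threshold preserves elimination with any capacity above $u^*$. Only $O(\log T)$ periods before time $T$ then contain a release, and this order is optimal when $\delta_s>\delta_F$.

Comparison arguments and differential inequalities for the ratio already appear in [11]. Reading global behavior from a static characteristic is an idea familiar from Angeli and Sontag [5]. Their theorem concerns monotone closed loops, whereas our laws are arbitrary. The new tool is Proposition 3.1, which holds for every control.

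## 2 Mosquito population dynamics

We use the model of [1], which comes from [6, 14]. Its compartments are the aquatic stage $E$, the wild males $M$, the young females $Y$, the females $F$ and $U$ mated with wild and sterile males respectively, and the sterile males $M_s$. With
$$d_E=\nu_E+\delta_E,\qquad m=(1-\nu)\nu_E,\qquad a=\eta_2+\delta_Y,\qquad \Delta\eta=\eta_1-\eta_2,\qquad \kappa=\frac{M}{M+M_s},$$
it reads
$$\dot E=\beta_EF(1-E/K)-d_EE,\tag{2.1}$$
$$\dot M=mE-\delta_MM,\tag{2.2}$$
$$\dot Y=\nu\nu_EE-(a+\Delta\eta\,\kappa)Y,\tag{2.3}$$
$$\dot F=\eta_1\kappa Y-\delta_FF,\tag{2.4}$$
$$\dot U=\eta_2(1-\kappa)Y-\delta_UU,\tag{2.5}$$
$$\dot M_s=u-\delta_sM_s.\tag{2.6}$$
Here $\beta_E$ is the oviposition rate, $\nu_E$ the hatching rate, and $\nu\in(0,1)$ the proportion of females. The $\eta_i$ are mating rates, the $\delta$'s are death rates, and $u\ge0$ is the release rate. All parameters are positive. Throughout the paper we assume
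$$K<\infty,\qquad \mathcal R_0:=\frac{\beta_E\eta_1\nu\nu_E}{\delta_Fd_E(\eta_1+\delta_Y)}>1,\qquad \Delta\eta\ge0,\qquad \delta_s\ge\delta_M,\qquad \delta_F\le a.\tag{2.7}$$
The last inequality is not assumed in [1]. For the data of that paper it reads $0.04\le0.74$. Remark 3.2 says what remains true without it.

Write $x=(E,M,Y,F,U)$ and $\mathcal X=(x,M_s)\in\mathcal N=[0,\infty)^6$, and let $\|\cdot\|$ be the $\ell^1$ norm. A *trajectory* is a locally absolutely continuous map $\mathcal X:[0,\infty)\to\mathcal N$ that satisfies (2.1)–(2.6) almost everywhere, for a measurable, locally bounded $u\ge0$. Where $M=M_s=0$, any measurable value $\kappa\in[0,1]$ is allowed. Differential inequalities are understood almost everywhere, and $c,C$ denote positive constants that may change from line to line.

Set $r=M_s/M$, with $r=\infty$ when $M=0$. Suppose that $M(T)=0$ for some $T>0$. Then (2.2), (2.1) and (2.4) give $M=E=F=0$ and $\kappa Y=0$ on $[0,T]$. Since $\kappa$ enters the system only through $\kappa Y$, we may always take $\kappa=1/(1+r)$.

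Let $A=M+Y+F+U$ and $\delta_0=\min(\delta_M,\delta_Y,\delta_F,\delta_U)$. Every trajectory satisfies
$$E(t)\le\max\{K,E(0)e^{-d_Et}\},\qquad \dot A\le\nu_EE-\delta_0A,\qquad \tfrac{d}{dt}\|x\|\le\beta_E\|x\|.\tag{2.8}$$
In particular $x$ is bounded, and $E\to0$ implies $x\to0$.

If the ratio is held at a constant $\rho\in[0,\infty)$, then $\kappa=\kappa_\rho:=1/(1+\rho)$ and the offspring number is, as in [1],
$$\mathcal R(\rho)=\frac{\beta_E\eta_1\nu\nu_E}{\delta_Fd_E(\Delta\eta+(1+\rho)a)}.$$
It equals $1$ at
$$\theta^*=(\mathcal R_0-1)\frac{\eta_1+\delta_Y}{\eta_2+\delta_Y}.$$
Put $E^0=K(1-1/\mathcal R_0)$ and $M^0=mE^0/\delta_M$. For $\kappa=\kappa_\rho$, the system (2.1)–(2.5) has an equilibrium $x^*(\rho)$ with
$$E^*(\rho)=K\Big(1-\frac1{\mathcal R(\rho)}\Big)^+=E^0\Big(1-\frac\rho{\theta^*}\Big)^+,\qquad M^*(\rho)=\frac{m}{\delta_M}E^*(\rho).$$
The state $\mathcal X^*(\rho)=(x^*(\rho),\rho M^*(\rho))$ is maintained by the release rate
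$$P(\rho)=\delta_s\rho M^*(\rho)=\delta_sM^0\rho\Big(1-\frac\rho{\theta^*}\Big)^+.\tag{2.9}$$
This is the parabola of the introduction. Its height is
$$u^*=P(\theta^*/2)=\tfrac14\delta_sM^0\theta^*.$$
The persistence equilibrium without releases is $\mathcal X^0=\mathcal X^*(0)$.

An increase of $\kappa$ lowers $Y$ and raises $F$. To remove this conflict of signs, let $\mu=\Delta\eta/\eta_1$, $Z=Y+\mu F$ and $z=(E,Z,F)$. Then
$$\dot Z=\nu\nu_EE-aZ+\mu(a-\delta_F)F,\qquad \dot F=\eta_1\kappa_\rho Z-(\delta_F+\Delta\eta\,\kappa_\rho)F+\eta_1(\kappa-\kappa_\rho)Y.\tag{2.10}$$
Let $z^*(\rho)$ be the value of $z$ at $x^*(\rho)$. Inequalities between vectors are componentwise.

**Lemma 2.1.** *Let $\rho\in[0,\infty)$ and consider any trajectory.*

*(a) The inequality $(z,M)\le(z^*(\rho),M^*(\rho))$ persists as long as $r\ge\rho$. The reverse inequality persists as long as $r\le\rho$ and $E\le K$.*

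*(b) If $\liminf_{t\to\infty}r\ge\rho$, then $\limsup E\le E^*(\rho)$ and $\limsup M\le M^*(\rho)$.*

**Proof.** (a) This is Kamke's comparison argument (see [17]). Define
$$f(z)=\big(\beta_EF(1-E/K)^+-d_EE,\ \ \nu\nu_EE-aZ+\mu(a-\delta_F)F,\ \ \eta_1\kappa_\rho Z-(\delta_F+\Delta\eta\,\kappa_\rho)F\big).$$
This map is locally Lipschitz and vanishes at $z^*=z^*(\rho)$. By (2.7), $f_i$ is nondecreasing in $z_j$ for $j\ne i$.

If $r\ge\rho$, then $\dot z\le f(z)$. Let $w=\sum_i(z_i-z_i^*)^+$. Where $z_i>z_i^*$ we have $f_i(z)\le f_i(\max(z,z^*))\le Cw$. Thus $\dot w\le Cw$, and $w$ remains zero. The bound on $M$ follows from (2.2). In the reverse case $\dot z\ge f(z)$, and the argument is symmetric.

(b) Denote upper limits by bars. They are finite by (2.8). From (2.1) and (2.10),
$$d_E\bar E\le\beta_E\bar F(1-\bar E/K)^+,\qquad a\bar Z\le\nu\nu_E\bar E+\mu(a-\delta_F)\bar F,\qquad(\delta_F+\Delta\eta\,\kappa_\rho)\bar F\le\eta_1\kappa_\rho\bar Z.$$
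The last two inequalities give $\delta_F(a+\Delta\eta\,\kappa_\rho)\bar F\le\eta_1\kappa_\rho\nu\nu_E\bar E$, that is, $\beta_E\bar F\le d_E\mathcal R(\rho)\bar E$. Hence $\bar E\le\mathcal R(\rho)\bar E(1-\bar E/K)^+$, and so $\bar E\le E^*(\rho)$. Finally, $\delta_M\bar M\le m\bar E$. $\Box$

**Lemma 2.2.** *For each $\rho\in[0,\infty)$ there are a linear form $V_\rho=\ell_1E+\ell_2Z+\ell_3F$ with positive coefficients and a number $\gamma(\rho)>-\delta_F$, of the same sign as $\theta^*-\rho$, such that every trajectory satisfies*
$$\dot V_\rho=\gamma(\rho)V_\rho-\ell_1\frac{\beta_E}KEF+\ell_3\eta_1(\kappa-\kappa_\rho)Y.\tag{2.11}$$

**Proof.** The matrix $f'(0)$ is irreducible and has nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its largest real eigenvalue $\gamma(\rho)$ has a positive left eigenvector $\ell$. This gives (2.11). The characteristic polynomial is
$$(s+d_E)(s+\delta_F)(s+a+\Delta\eta\,\kappa_\rho)-\beta_E\nu\nu_E\eta_1\kappa_\rho.$$
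It is negative at $-\min(d_E,\delta_F)$ and increases from there on. Its value at $0$ has the sign of $1-\mathcal R(\rho)$. $\Box$

By (2.8) and (2.11), if $r\ge\sigma>\theta^*$ on $[t_0,t_1]$, then
$$\|x(t)\|\le Ce^{-c(t-t_0)}\|x(t_0)\|\quad\text{on }[t_0,t_1],\tag{2.12}$$
where $c$ and $C$ depend only on $\sigma$ and the parameters.

## 3 Global stabilization by a ratio feedback law

For a constant $\sigma\ge0$, put
$$D_\sigma=\sigma M-M_s,\qquad Q=mE+(\delta_s-\delta_M)M\ge0.$$
Then $D_\sigma>0$ if and only if $r<\sigma$, and
$$\dot D_\sigma=\sigma Q-u-\delta_sD_\sigma,\qquad\qquad M\dot r=u-rQ\quad\text{when }M>0.\tag{3.1}$$

The next proposition says that, near the lower limit of the ratio, no control can stay a fixed distance above the parabola.

**Proposition 3.1.** *Consider a trajectory with $\rho=\liminf_{t\to\infty}r<\infty$. There is no $\varepsilon>0$ such that, for almost all large $t$,*
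$$|r(t)-\rho|<\varepsilon\ \Longrightarrow\ u(t)\ge P(\rho)+\varepsilon.$$

**Proof.** Suppose that such an $\varepsilon$ exists. Since $\delta_s\ge\delta_M$, Lemma 2.1(b) gives $\limsup Q\le\delta_sM^*(\rho)$. Choose $\sigma\in(\rho,\rho+\varepsilon)$ with $\sigma\delta_sM^*(\rho)<P(\rho)+\varepsilon/2$.

For large $t$ we have $r>\rho-\varepsilon$ and $\sigma Q<P(\rho)+\varepsilon/2$. By (3.1), $\dot D_\sigma\le-\varepsilon/2$ wherever $D_\sigma>0$. Hence $D_\sigma\le0$ from some time on. This gives $\liminf r\ge\sigma>\rho$, a contradiction. $\Box$

To cover discontinuous laws, hysteresis and measurement errors at once, we allow an interval of release rates. A *rule* is a pair of functions $g_-\le g_+$ from $[0,\infty]$ to $[0,\infty)$, with $g_-$ lower semicontinuous and $g_+$ upper semicontinuous. Both are then bounded. A *solution* of the rule is a trajectory with $u\le\max g_+$ and
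$$g_-(r)\le u\le g_+(r)\quad\text{wherever }M+M_s>0.\tag{3.2}$$
An *equilibrium* is a constant solution. Stability always refers to all the solutions.

The closed loop is an upper semicontinuous differential inclusion with compact convex values, and its velocities are tangent to $\mathcal N$. For such an inclusion, local solutions exist from every point of $\mathcal N$, and locally uniform limits of solutions are solutions [8]. By (2.8), solutions extend to $[0,\infty)$.

Our main results are the following.

**Theorem 3.1.** *Assume (2.7). For any rule, the following are equivalent.*

1. *The origin is globally asymptotically stable in $\mathcal N$.*
2. *There is no nonzero equilibrium.*
3. *$g_->P$ on $[0,\theta^*)$, and $g_+(\infty)=0$.*

**Theorem 3.2.** *Assume (2.7). For any rule, the following are equivalent.*

1. *There are $c,C>0$ such that every solution satisfies $\|\mathcal X(t)\|\le Ce^{-ct}\|\mathcal X(0)\|$ for all $t\ge0$.*
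2. *$g_->P$ on $[0,\theta^*]$, and $g_+=0$ on $(R,\infty]$ for some finite $R$.*

**Proof of Theorem 3.1.** Clearly 1 implies 2.

Assume 2. The point $(0,0,0,0,0,g_+(\infty)/\delta_s)$ is an equilibrium, so $g_+(\infty)=0$. Suppose that $g_-\le P$ somewhere in $[0,\theta^*)$. By lower semicontinuity there is a least such point $\rho$. We have $g_+(\rho)\ge P(\rho)$: this is trivial if $\rho=0$, and otherwise it follows from $g_+>P$ on $[0,\rho)$ and upper semicontinuity. Thus $\mathcal X^*(\rho)$ is a nonzero equilibrium, a contradiction. So 2 implies 3.

We now assume 3 and prove 1.

*Step 1: the wild population tends to zero.* Suppose that $\rho=\liminf r<\theta^*$. By lower semicontinuity, there is $\varepsilon>0$ such that $g_-\ge P(\rho)+\varepsilon$ within distance $\varepsilon$ of $\rho$. This contradicts Proposition 3.1. Hence $\liminf r\ge\theta^*$, and Lemma 2.1(b) and (2.8) give $x\to0$.

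*Step 2: a small wild population stays small.* Fix $\rho\in(0,\theta^*)$. Since $g_-(\rho)>\rho\delta_sM^*(\rho)$, there is $\sigma\in(\rho,\theta^*)$ such that
$$g_-\ge\sigma\delta_sM^*(\rho)\quad\text{on }[\rho,\sigma].\tag{3.3}$$
Let $g_0=\min_{[0,\sigma]}g_->0$. By (3.1),
$$\dot D_\sigma\le-g_0/2\quad\text{wherever }D_\sigma>0\text{ and }\sigma Q\le g_0/2.\tag{3.4}$$
Let $\|x(0)\|$ be small enough. Then $D_\sigma(0)\le g_0/2$ and, by (2.8), on $[0,1]$ we have $\sigma Q\le g_0/2$ and $(z,M)\le(z^*(\rho),M^*(\rho))$. Therefore $D_\sigma(1)\le0$.

We claim that $D_\sigma\le0$ on $[1,\infty)$. Otherwise, let $[1,T]$ be the maximal interval on which this holds. There are two cases.

- If $M(T)=0$, then $E(T)=0$, as noted in Section 2. So $Q(T)=0$, and (3.4) gives $D_\sigma\le0$ slightly beyond $T$.
- If $M(T)>0$, then $r$ is continuous at $T$, so $r\ge\rho$ on $[1,T+h]$ for some $h>0$. By Lemma 2.1(a), $Q\le\delta_sM^*(\rho)$ on this interval. By (3.1) and (3.3), $\dot D_\sigma\le0$ wherever $D_\sigma>0$ in it. Again $D_\sigma\le0$ beyond $T$.

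Both cases contradict maximality, which proves the claim.

Lemma 2.1(a) and (2.8) now give, for all $t\ge0$,
$$E(t)\le E^*(\rho),\qquad A(t)\le\max\{A(0),\nu_EE^*(\rho)/\delta_0\}.$$
Since $E^*(\rho)\to0$ as $\rho\to\theta^*$, these bounds can be made arbitrarily small.

*Step 3: the sterile males.* Given $s>0$, choose a finite $R>0$ with $g_+\le\delta_ss/2$ on $[R,\infty]$. Wherever $M\le s/R$ and $M_s>s$, we have $\dot M_s\le-\delta_ss/2$. With Step 1, this gives $\limsup M_s\le s$. With Step 2, it gives $M_s\le s$ for all $t$ when $\|\mathcal X(0)\|$ is small. As $s$ is arbitrary, the origin is stable and globally attractive. $\Box$

**Proof of Theorem 3.2.** We start with an estimate. If a rule has $g_+=0$ on $(R,\infty]$, then by (3.1) the function $e^{\delta_st}(M_s-RM)$ has a nonpositive derivative wherever it is positive. Hence
$$M_s(t)\le RM(t)+M_s(0)e^{-\delta_st}.\tag{3.5}$$

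*Sufficiency.* Assume 2. By lower semicontinuity there is $\sigma>\theta^*$ with $g_0=\min_{[0,\sigma]}g_->0$, and (3.4) holds for this $\sigma$.

Let $\|\mathcal X(0)\|\le\varepsilon_0$, with $\varepsilon_0$ small. As above, $D_\sigma(1)\le0$. By (3.4), $r\ge\sigma$ from time $1$ on, as long as $\sigma Q\le g_0/2$. By (2.12), this last condition never fails if $\varepsilon_0$ is small enough. Together with (2.8) and (3.5), we obtain
$$\|\mathcal X(t)\|\le Ce^{-ct}\|\mathcal X(0)\|\quad\text{if }\|\mathcal X(0)\|\le\varepsilon_0.\tag{3.6}$$

For arbitrary initial data, (2.8) and the bound on $u$ give constants $c_0,C_0>0$ with
$$\|\mathcal X(t)\|\le C_0\big(1+e^{-c_0t}\|\mathcal X(0)\|\big).\tag{3.7}$$
There is a time $T_0$ before which every solution with $\|\mathcal X(0)\|\le2C_0$ enters the ball $\|\mathcal X\|<\varepsilon_0$. Otherwise, the Arzelà–Ascoli theorem would give a solution that never enters it, contrary to Theorem 3.1.

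A solution with $\|\mathcal X(0)\|\ge\varepsilon_0$ therefore enters this ball at a time $T\le T_0+c_0^{-1}\log^+\|\mathcal X(0)\|$. On $[0,T]$ we have $1\le Ce^{-c_0t}\|\mathcal X(0)\|$, so (3.7) gives the required estimate. After $T$ it follows from (3.6).

*Necessity.* Assume 1. By Theorem 3.1, $g_->P$ on $[0,\theta^*)$ and $g_+(\infty)=0$.

Suppose that $g_-(\theta^*)=0$. Replacing both $g_-$ and $g_+$ by $0$ on $(\theta^*,\infty]$ gives another rule. By (3.5), a solution of the new rule starting at $\mathcal X^0$ has $r\le\theta^*$ for all $t$, so it also solves the original rule. By (2.11), $V=V_{\theta^*}$ satisfies $\dot V\ge-CV^2$. Hence $V(t)\ge(V(0)^{-1}+Ct)^{-1}$, which contradicts 1.

Suppose now that $g_+(R)>0$ for some finite $R>0$. Replacing both $g_-$ and $g_+$ by the constant $g_+(R)$ on $[0,R)$ gives another rule. Take a solution of it starting at $(\varepsilon,0,0,0,0,0)$, with $\varepsilon<K$ so small that $RQ\le g_+(R)$ on $[0,1]$. By (3.1), $D_R\le0$ on $[0,1]$. On this interval it thus solves the original rule, and it can be continued as a solution of that rule. Since $E(t)\ge\varepsilon e^{-d_Et}$,
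$$M_s(1)\ge RM(1)\ge R\,m\,e^{-d_E-\delta_M}\varepsilon.$$
Property 1 gives $M_s(1)\le C\varepsilon$. So the set of such $R$ is bounded. $\Box$

The next result describes campaigns that start at the persistence equilibrium, including those that fail.

**Theorem 3.3.** *Assume (2.7), and let $\mathcal X(0)=\mathcal X^0$.*

*(a) For every measurable control with $0\le u\le u^*$, one has $r(t)<\theta^*/2$ and $E(t)>E^0/2$ for all $t\ge0$.*

*(b) Let $u=g(r)$, where $g:[0,\infty]\to[0,\infty)$ is continuous and $g(0)>0$. If the graph of $g$ first meets that of $P$ at a finite point $\theta_g$, then $r(t)\to\theta_g$ and $E(t)\to E^*(\theta_g)$.*

**Proof.** We claim that, if a rule satisfies $g_+(\rho)\le P(\rho)$ at some $\rho\in(0,\infty)$, then $r<\rho$ and $E>E^*(\rho)$ for all $t$.

At the equilibria,
$$F^*=\frac{d_EE^*}{\beta_E(1-E^*/K)},\qquad aZ^*=\nu\nu_EE^*+\mu(a-\delta_F)F^*.$$
Hence $(z^*,M^*)$ is nonincreasing in $\rho$. On any interval $[0,T]$ where $r\le\rho$, Lemma 2.1(a) therefore gives $(z,M)\ge(z^*(\rho),M^*(\rho))$. It follows that
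$$\tfrac d{dt}\big(E-E^*(\rho)\big)\ge-\big(d_E+\beta_EF^*(\rho)/K\big)\big(E-E^*(\rho)\big),$$
so $E>E^*(\rho)$ on $[0,T]$.

Suppose that $T$ is the first time at which $r=\rho$. Then $\rho Q(T)>P(\rho)\ge g_+(\rho)$. By (3.1) and upper semicontinuity, $\dot r<0$ near $T$. This is impossible at a first hitting time from below, and the claim follows.

For (a), take $g_-=0$, $g_+=u^*$ and $\rho=\theta^*/2$. For (b), the claim gives $r<\theta_g$ and $E>E^*(\theta_g)$. Proposition 3.1 gives $\liminf r\ge\theta_g$, and Lemma 2.1(b) concludes. $\Box$

Consider in particular the relay
$$u=\bar u\ \text{ if }M_s<\theta M,\qquad u=0\ \text{ if }M_s>\theta M,\tag{3.8}$$
that is, the rule $g_-=\bar u\mathbf 1_{[0,\theta)}$, $g_+=\bar u\mathbf 1_{[0,\theta]}$. The three theorems give the following.

**Corollary 3.1.** *Assume (2.7). The relay (3.8) makes the origin globally asymptotically stable if and only if $\bar u>u^*$ and $\theta\ge\theta^*$. It makes it globally exponentially stable if and only if $\bar u>u^*$ and $\theta>\theta^*$. If $\bar u\le u^*$, no control bounded by $\bar u$ eliminates the population starting from $\mathcal X^0$.*

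The condition $\theta>\theta^*$ is the hypothesis $\mathcal R(\theta)<1$ of the state feedback in [1]. In the exponentially stable case the total release is finite, since $\int_0^\infty u\le\delta_s\int_0^\infty M_s$. A jump in the law is not needed. When $\bar u>u^*$ and $\theta>\theta^*$, the continuous law $g(r)=\bar u\min\{1,4(1-r/\theta)^+\}$ also satisfies the conditions of Theorem 3.2.

**Remark 3.1.** For a bounded measurable law $g$, let $g_-$ and $g_+$ be its essential lower and upper limits. The Filippov solutions used in [1, 3] are solutions of this rule, and the two notions coincide on $\{M+M_s>0\}$. The solutions built in the necessity proofs lie in this set for $t>0$. Hence both directions of Theorems 3.1 and 3.2 hold for Filippov solutions.

**Remark 3.2.** If $\delta_F>a$, we do not obtain an exact criterion. Condition 3 of Theorem 3.1 is still necessary, by the same proof. For sufficiency, one can delete the nonpositive term $\mu(a-\delta_F)F$ from $f$. This replaces $\mathcal R(\rho)$ by $\mathcal R(\rho-h)$, where $h=\Delta\eta(1/a-1/\delta_F)$. Steps 1–3 then give global asymptotic stability when $g_+(\infty)=0$ and $g_-(\rho)>\delta_sM^0\rho(\theta^*+h-\rho)/\theta^*$ on $[0,\theta^*+h)$.

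### 3.1 Numerical values

The data of [1] are
$$\beta_E=10,\quad \nu_E=0.05,\quad \delta_E=0.03,\quad \delta_F=\delta_Y=0.04,\quad \delta_M=0.1,\quad \delta_s=0.12,$$
$$\nu=0.49,\quad \eta_1=1,\quad \eta_2=0.7,\quad K=21000.$$
They give $\theta^*\approx102.06$, $M^0\approx5282$ and $u^*\approx1.62\times10^4$ per day.

Theorem 3.2 yields exact robustness margins. Take $\theta=290$, as in [1], and $\bar u=3\times10^4$.

- *Mating rate.* As $\eta_2$ varies in $(0,1]$, we have $\theta^*\approx75.52/(\eta_2+0.04)$ and $u^*\approx158.5\,\theta^*$. The relay is exponentially stabilizing exactly when $\eta_2$ exceeds a threshold close to $0.359$. This includes the value $0.4$ tested by simulation in [1].
- *Measurement error.* Suppose that the ratio is read up to an arbitrary time-dependent factor in $[1/q,q]$. This gives the rule $g_-=\bar u\mathbf 1_{[0,\theta/q)}$, $g_+=\bar u\mathbf 1_{[0,q\theta]}$, which also covers hysteresis between the two thresholds. For $\eta_2=0.7$, it is exponentially stabilizing exactly when $q<\theta/\theta^*\approx2.84$.

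**Remark 3.3.** The law of [1] does not depend on $K$. Any bounded law needs an upper bound on $K$, because $u^*$ is proportional to $K$. If no bound is known, one can replace $\bar u$ in (3.8) by a continuous function $\bar u(t)\to\infty$. Proposition 3.1 then gives $\liminf r\ge\theta$. So, if $\theta>\theta^*$, the wild population tends to zero exponentially for every finite $K$.

## 4 Observer design from the ratio

The releases determine $M_s$ up to a decaying error, and the ratio then gives $M$. This is the Lincoln–Petersen estimate of mark–recapture experiments. Next, males and young females emerge from the same aquatic stock. With $\chi=\nu/(1-\nu)$,
$$\tfrac d{dt}(Y-\chi M)=\chi\delta_MM-(a+\Delta\eta\,\kappa)Y,\tag{4.1}$$
and $E$ has disappeared. Such eliminations are classical in asymptotic observers for bioreactors [9]. We consider
$$\begin{aligned}
&\dot{\hat M}_s=u-\delta_s\hat M_s,&&\hat M=\hat M_s/r,\\
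&\dot\xi=\chi\delta_M\hat M-(a+\Delta\eta\,\kappa)\hat Y,&&\hat Y=\xi+\chi\hat M,\\
&\dot{\hat F}=\eta_1\kappa\hat Y-\delta_F\hat F,&&\dot{\hat U}=\eta_2(1-\kappa)\hat Y-\delta_U\hat U,\\
&\dot{\hat E}=\beta_E\hat F-d_E\hat E.
\end{aligned}\tag{4.2}$$
The only inputs are $u$ and $r$. There is no gain to compute, and $K$ does not appear. The other aquatic parameters appear only in the last equation.

**Theorem 4.1.** *Assume (2.7). Consider a trajectory with $E\not\equiv0$ such that $M>0$ and $r\ge r_0>0$ on $[t_0,\infty)$. Start (4.2) at $t_0$ from arbitrary values.*

*(a) The errors on $M,Y,F,U,M_s$ are $O(e^{-ct})$ for every $c<\min(\delta_F,\delta_U,\delta_s)$.*

*(b) Suppose moreover that $\delta_F\le\min(\delta_U,\delta_s)$ and $\theta^*<\liminf r\le\limsup r<\infty$. Then the quotients*
$$\hat E/E,\quad\hat M/M,\quad\hat Y/Y,\quad\hat F/F,\quad\hat U/U,\quad\hat M_s/M_s$$
*converge exponentially to $1$.*

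*For $t_0$ large, the hypotheses on $M$ and $r$ hold for every solution with $E\not\equiv0$ of a rule satisfying the conditions of Theorem 3.2.*

**Proof.** (a) The error $\hat M_s-M_s$ is $O(e^{-\delta_st})$, and so is $\hat M-M=(\hat M_s-M_s)/r$. By (4.1), the error $\zeta=\xi-(Y-\chi M)$ satisfies
$$\dot\zeta=-(a+\Delta\eta\,\kappa)\zeta+O(e^{-\delta_st}).$$
Since $a\ge\delta_F$, we get $\hat Y-Y=O(e^{-ct})$. The errors on $F$ and $U$ solve linear equations with decay rates $\delta_F$ and $\delta_U$, forced by bounded multiples of $\hat Y-Y$. This proves (a).

(b) By (2.12), $E\to0$ exponentially. Choose a finite $R>\limsup r$. For large $t$ we have $V_R>0$, and (2.11) gives
$$(\gamma(R)-CE)V_R\le\dot V_R\le CV_R.$$
Since $E$ is integrable, $V_R(t)\ge ce^{\gamma(R)t}$. Also $V_R(t)\le CV_R(t-1)$.

For large $t$ we have $E\le K/2$ and $\kappa_R\le\kappa\le\kappa_{r_0}<1$. Hence $\dot x\ge Bx$ for a constant matrix $B$ whose off-diagonal entries are nonnegative, and positive for the transitions
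$$F\to E,\qquad E\to M,\qquad E\to Y,\qquad Y\to F,\qquad Y\to U.$$
The columns of $e^B$ indexed by $E,Y,F$ are therefore positive, and $x(t)\ge e^Bx(t-1)$. Using also $M_s\ge r_0M$, we obtain for large $t$
$$\min(E,M,Y,F,U,M_s)(t)\ge cV_R(t)\ge c'e^{\gamma(R)t},\qquad c'>0.\tag{4.3}$$
Since $\gamma(R)>-\delta_F$, part (a) and (4.3) settle all the quotients except $\hat E/E$.

For $w=\hat E/E-1$, a direct computation gives
$$\dot w=\frac{\beta_EF}E\Big[-\Big(1-\frac EK\Big)w+\frac{\hat F}F-1+\frac EK\Big].$$
By (4.3), $F/E$ lies between two positive constants for large $t$. The terms $\hat F/F-1$ and $E/K$ decay exponentially. Hence so does $w$.

Finally, consider a rule as in Theorem 3.2. Proposition 3.1 gives $\liminf r>\theta^*$. If $E\not\equiv0$, then $M\ge ce^{-\delta_Mt}$ for large $t$. So (3.5) and $\delta_s\ge\delta_M$ give $\limsup r<\infty$. $\Box$

**Remark 4.1.** One bit also suffices for estimation. Consider the relay (3.8) with $\bar u>u^*$ and $\theta>\theta^*$, started at $\mathcal X^0$. By (3.5), $r\le\theta$. Since $Q\to0$, (3.1) gives $\dot D_\theta\le-\bar u/2$ wherever $D_\theta>0$, for large $t$. Hence $r=\theta$ after a finite time. Theorem 4.1 therefore remains true when $r$ and $\kappa$ are replaced in (4.2) by the constants $\theta$ and $\kappa_\theta$. The observer then reads only the release rate.

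## 5 Sampled output feedback

Traps are emptied at discrete times, and a ratio law has unbounded gain near the origin. It is therefore not obvious that the relay survives sampling. Fix a period $\tau>0$ and set, for $t\in[n\tau,(n+1)\tau)$,
$$u(t)=\bar u\ \text{ if }M_s(n\tau)<\theta M(n\tau),\qquad u(t)=0\ \text{ otherwise}.\tag{5.1}$$
For any control, call a period *active* if $u$ does not vanish almost everywhere on it. Let $N(T)$ be the number of active periods that begin in $[0,T]$.

When $a>d_E$, define
$$b=\frac{\beta_E\eta_1\nu\nu_E}{a-d_E},\qquad\Lambda(\rho)=\sqrt{\frac b{1+\rho}}-\sqrt{d_E\delta_F},\qquad\theta_\tau=\max_{0\le\rho\le\theta^*}\rho\,e^{\tau(\delta_s+\Lambda(\rho))}.$$
On $[0,\theta^*]$ we have $\mathcal R(\rho)\ge1$, and hence $\Lambda(\rho)>0$. Note that $\theta_\tau\to\theta^*$ as $\tau\to0$.

**Theorem 5.1.** *Assume (2.7), and let $\tau>0$.*

*(a) Suppose that $a>d_E$, $\bar u>u^*$ and $\theta>\theta_\tau$. Then, along every trajectory satisfying (5.1), $x(t)\to0$ exponentially and $N(T)=O(\log T)$.*

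*(b) Suppose that $\delta_s>\delta_F$. If a trajectory with a bounded control satisfies $E\not\equiv0$ and $x(t)\to0$, then $N(T)\ge c\log T$ for large $T$.*

*The constants may depend on the trajectory.*

We first bound the growth rate of the wild males.

**Lemma 5.1.** *Suppose that $a>d_E$. If a trajectory has $E\not\equiv0$ and $\rho=\liminf r\le\theta^*$, then $\limsup\dot M/M\le\Lambda(\rho)$.*

**Proof.** For large $t$ we have $0<E\le K$ and $M>0$. Put
$$\lambda=\dot E/E=\beta_EF(1/E-1/K)-d_E\ge-d_E.$$
By (2.3), $\frac d{dt}(Y/E)\le\nu\nu_E-(a-d_E)Y/E$. Hence
$$\limsup\beta_E\eta_1\kappa Y/E\le b/(1+\rho).$$
Wherever $\lambda\ge0$, the inequality $\beta_EF/E\ge\lambda+d_E$ gives
$$\begin{aligned}
\dot\lambda&=\beta_E\Big(\frac1E-\frac1K\Big)(\eta_1\kappa Y-\delta_FF)-\frac{\beta_EF}E\lambda\\
&\le\beta_E\eta_1\kappa\frac YE-(\lambda+d_E)(\lambda+\delta_F)\le\beta_E\eta_1\kappa\frac YE-\big(\lambda+\sqrt{d_E\delta_F}\big)^2.
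\end{aligned}$$
Since $\Lambda(\rho)>0$, it follows that $\limsup\lambda\le\Lambda(\rho)$.

Finally, $\omega=\dot M/M=mE/M-\delta_M$ satisfies $\dot\omega=(\omega+\delta_M)(\lambda-\omega)$. Given $\varepsilon>0$, for large $t$ we thus have $\dot\omega\le-\delta_M\varepsilon$ wherever $\omega>\Lambda(\rho)+2\varepsilon$. $\Box$

**Proof of Theorem 5.1.** (a) If $E\equiv0$, then $x\to0$ exponentially by (2.8). Otherwise, suppose that $\rho=\liminf r\le\theta^*$. Choose $\varepsilon>0$ with
$$P(\rho)+\varepsilon\le\bar u,\qquad(\rho+\varepsilon)e^{\tau(\delta_s+\Lambda(\rho)+\varepsilon)}<\theta.$$
An inactive period begins with $r\ge\theta$, and during it $\dot r/r=-\delta_s-\dot M/M$. By Lemma 5.1, $r>\rho+\varepsilon$ throughout every sufficiently late inactive period. So, for large $t$, $r<\rho+\varepsilon$ implies $u=\bar u$. This contradicts Proposition 3.1. Therefore $\liminf r>\theta^*$, and (2.12) gives exponential decay.

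In both cases $M(t)\le Ce^{-ct}$ for some $c\in(0,\delta_s)$. Let $n<n'$ be the indices of two active periods. Then
$$\frac{\bar u}{\delta_s}(1-e^{-\delta_s\tau})e^{-\delta_s(n'-n)\tau}\le M_s(n'\tau)<\theta M(n'\tau)\le\theta Ce^{-cn'\tau}.$$
This gives $n'\ge\frac{\delta_s}{\delta_s-c}\,n-C$. Large active indices thus grow at least geometrically, and $N(T)=O(\log T)$.

(b) Since $E\not\equiv0$, the variables $M$, $Y$ and $F$ become positive. By (2.4), $F\ge ce^{-\delta_Ft}$ for large $t$. Also $\dot E\ge\beta_EF/2-d_EE$ for large $t$. Integrating this inequality and then (2.2) over intervals of length one gives $M\ge ce^{-\delta_Ft}$.

Suppose that $u=0$ on $[t_1,t_2]$, with $t_1$ large. As $M_s$ is bounded,
$$r(t)\le Ce^{\delta_st_1-(\delta_s-\delta_F)t}\quad\text{on }[t_1,t_2].$$
Put $k=2\delta_s/(\delta_s-\delta_F)$, $V=V_{\theta^*/2}$ and $\gamma=\gamma(\theta^*/2)>0$. If $t_2\ge kt_1$, then $r\le\theta^*/2$ on $[kt_1,t_2]$. Since $E\to0$, (2.11) gives $\dot V\ge\gamma V/2$ there. Thus
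$$V(t_2)\ge c\exp\big(-\delta_Fkt_1+\gamma(t_2-kt_1)/2\big).$$
But $V$ is bounded, so $t_2<k't_1$ for a constant $k'>k$ independent of $t_1$. Every interval $[t,k't]$ with $t$ large therefore meets an active period, which proves (b). $\Box$

Theorem 5.1(a) concerns the wild population. It does not assert that $M_s\to0$, since each active period releases the fixed amount $\bar u\tau$.

### 5.1 Numerical values

For the data of Section 3.1 we have $a=0.74>d_E=0.08$, $\delta_s>\delta_F$ and $b\approx0.371$. The function maximized in $\theta_\tau$ is increasing when $\tau\sqrt b<3\sqrt3$, which holds for $\tau=7$ days. Evaluating it at $\theta^*$ gives $\theta_7\approx242$. The target $\theta=290$ of [1] can therefore be used with one yes-or-no reading per week and any capacity above $u^*$.

## 6 Conclusion

Under (2.7), the ratio of sterile to wild males is enough to stabilize the SIT model at extinction. The bounded laws that do so are described exactly by the parabola (2.9) and their behavior at infinity (Theorems 3.1 and 3.2). Knowledge of the full state would not lower the production capacity required (Corollary 3.1). Under the additional rate conditions of Theorems 4.1 and 5.1, the ratio also determines every compartment with vanishing relative error, and periodic readings suffice for elimination.

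We have not settled whether the exact criterion remains valid when $\delta_F>\eta_2+\delta_Y$ or $\delta_s<\delta_M$. The model also treats densities as continuous quantities. It covers bounded relative errors on the ratio, but not the randomness of very small catches.
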